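# Tight Sample Complexity Bounds for Menus of Two-Part Tariffs: The Role of the Seller's Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples of a buyer's valuation are needed to find an $\epsilon$-optimal menu of $\ell$ two-part tariffs for $\kappa$ units of an item. Balcan, Sandholm, and Vitercik showed that $O(\ell\log(\kappa\ell)/\epsilon^2)$ samples suffice for every cost function. We determine how far this bound can be improved, and the answer depends on the costs. With zero cost, the sample complexity is
$$\Theta\big(\epsilon^{-2}\log^2(2+\min\{\ell,\log\kappa,1/\epsilon\})\big),$$
and the upper bound extends to affine costs. For any continuous, suitably normalized cost curve that is not concave, and any $\ell\ge 2$, it is $\Theta(\ell\log(2\kappa/\ell)/\epsilon^2)$. Thus one convex kink in the cost curve makes the earlier bound essentially optimal for every algorithm. The larger class of all non-linear price schedules needs only $O(\log^2(1/\epsilon)/\epsilon^2)$ samples under every cost function, which is also tight.

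## 1 Introduction

A two-part tariff consists of a fixed fee and a price per unit. Sellers of phone plans, car sharing, and electricity commonly offer several tariffs and let the customer choose. A good menu depends on the distribution of the customers' values, which the seller typically knows only through samples.

Balcan, Sandholm, and Vitercik [2017] gave the first sample complexity guarantees for these menus and for general non-linear pricing. Their guarantees are *uniform*: with enough samples, every menu has nearly the same average profit on the samples as on the distribution. The bounds allow an arbitrary production cost and grow linearly with the number of parameters.

A seller, however, needs only one good menu, and finding it could be much easier than evaluating them all. This leads to our question:

*How many samples does the best possible algorithm need to find a nearly optimal menu of two-part tariffs, and how does this number depend on the seller's costs?*

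### 1.1 Our contributions

We consider one buyer with an arbitrary nondecreasing valuation in $[0,1]$. Let
$$\Lambda(x)=\log_2(2+\min\{x,1/\epsilon\}).$$

| Mechanism class | Cost | Our bounds | Prior bounds |
|---|---|---|---|
| Length-$\ell$ menus | Zero | $\Theta(\Lambda(\min\{\ell,\log\kappa\})^2)$ | $O(\ell\log(\kappa\ell))$ |
| Length-$\ell$ menus | Affine | $O(\Lambda(\min\{\ell,\log\kappa\})^2)$ | $O(\ell\log(\kappa\ell))$ |
| Length-$\ell$ menus, $\ell\ge2$ | Not concave | $\Theta(\ell\log(2\kappa/\ell))$ | $O(\ell\log(\kappa\ell))$ |
| Menus of any length | Concave | $O(\Lambda(\log\kappa)^2)$ | $O(\kappa\log\kappa)$ |
| Non-linear pricing | Any | $O(\Lambda(\kappa)^2)$, tight at zero cost | $O(\kappa\log\kappa)$ |

*Table 1: Sample complexity, with a factor $1/\epsilon^2$ omitted from every entry. The prior bounds are those of Balcan et al. [2017].*

**An exponential improvement under affine costs.** We prove a general theorem for classes in which the seller can reduce all profit margins by a common factor (Theorem 3.3). The algorithm maximizes average profit under a small random discount. For menus of two-part tariffs, the dependence on the menu length drops from $\ell$ to at most $\log^2\ell$. No uniform guarantee can achieve this (Proposition 5.1).

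**A matching lower bound.** The squared logarithm is necessary (Theorem 4.2). Our distribution presents the seller with pricing decisions at logarithmically many scales. With $N$ samples, each scale costs her $\Omega(1/\sqrt N)$, and these losses add up.

**Essentially no improvement under non-concave costs.** If the cost curve is not concave, every algorithm needs $\Omega(\ell\log(2\kappa/\ell)/\epsilon^2)$ samples (Theorem 4.5). For menus of unrestricted length this gives a dichotomy: the sample complexity is bounded independently of $\kappa$ if the cost curve is concave, and is linear in $\kappa$ otherwise.

### 1.2 Related research

**Sample-based mechanism design.** Balcan, Prasad, and Sandholm [2020] gave algorithms for optimizing menus of two-part tariffs over samples. Balcan and Beyhaghi [2023, Theorem 26] used discretization to obtain a simpler algorithm with sample complexity $O(\ell\log(\kappa\ell/\epsilon)/\epsilon^2)$. Our model with zero cost is essentially theirs. Chawla, Rezvan, Teng, and Tzamos [2021] studied the computational problem of pricing totally ordered items, which is non-linear pricing for one item. Lower bounds linear in the number of prices are known in other posted-price settings [Jin et al. 2024; Teng and Wang 2025].

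**Techniques.** Discounting to protect against rounding errors is a standard idea, usually attributed to Nisan [Balcan et al. 2005; Chawla et al. 2007; Dughmi et al. 2014]. Chawla, Teng, and Tzamos [2019] expressed revenue under a random scaling as a difference of utilities. We combine these ideas with offset symmetrization [Liang et al. 2015], chaining with non-uniform weights [Audibert and Bousquet 2007], and adaptive dyadic partitions [Birman and Solomjak 1967]. Our multi-scale lower bound was suggested by the analysis of up-right matchings [Shor 1986], although the construction and the exponent differ.

## 2 Preliminaries and notation

There are $\kappa$ units of one item. A *valuation* is a nondecreasing function $v:\{0,\dots,\kappa\}\to[0,1]$ with $v(0)=0$. The seller has a known nondecreasing cost function $c$ with $c(0)=0$. A *schedule* is a nondecreasing price function $p$ with $p(0)=0$ and $p\ge c$. The last condition is the profit non-negativity assumption of Balcan et al. [2017].

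The buyer chooses $q$ to maximize $v(q)-p(q)$, and the seller earns $\mathrm{profit}_p(v)=p(q)-c(q)\in[0,1]$. Ties go to the larger profit and then to the smaller quantity. Among utility maximizers, larger profit means larger $v(q)-c(q)$, so the tie-breaking order does not depend on $p$.

Let $\mathcal S_\kappa$ be the class of all schedules. For $\ell\le\kappa$, let $\mathcal T_{\ell,\kappa}$ consist of the schedules of the form
$$p(q)=\min_{k\in[\ell]}\,(f_k+r_kq)\quad\text{for } q\ge1,\qquad f_k,r_k\ge0 .$$
These are the length-$\ell$ menus of two-part tariffs. Any longer menu is equivalent to one in $\mathcal T_{\kappa,\kappa}$. We call $c$ *affine* if it has this form with one tariff, and *concave* if it has this form with any number of tariffs.

For a distribution $P$, write $Pg=\mathbb E_{v\sim P}\,g(v)$. For a class $\mathcal M$, let $\mathrm{OPT}_P=\sup_{p\in\mathcal M}P\,\mathrm{profit}_p$. An algorithm receives $N$ independent samples from an unknown distribution $\mathcal D$ and outputs some $p\in\mathcal M$, possibly at random. Its *regret* is $\mathrm{OPT}_{\mathcal D}-\mathbb E[\mathcal D\,\mathrm{profit}_p]$. Let $R_N(\mathcal M)$ be the infimum over algorithms of the worst-case regret. This is nonincreasing in $N$. The *sample complexity* $N_{\mathcal M}(\epsilon)$ is the least $N$ with $R_N(\mathcal M)\le\epsilon$.

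We write $P_N$ for the empirical distribution and $x^+=\max\{x,0\}$. The *oscillation* of a function on a set is its maximum minus its minimum there.

A buyer *lists* a set $S$ of quantities at nondecreasing values $w$ if $v(q)=\max\{w(q'):q'\in S,\ q'\le q\}$, where the empty maximum is $0$. Since $p$ and $c$ are nondecreasing, such a buyer purchases a listed quantity or nothing.

## 3 Guarantees for classes closed under discounts

### 3.1 General structure

**Definition 3.1.** Let $p^s=(1-s)p+sc$. A class $\mathcal M$ is *closed under discounts* if $p^s\in\mathcal M$ for all $p\in\mathcal M$ and $s\in[0,1/2]$.

The class $\mathcal S_\kappa$ is always closed under discounts. So is $\mathcal T_{\ell,\kappa}$ when $c$ is affine, and so is $\mathcal T_{\kappa,\kappa}$ when $c$ is concave.

Let $U_{p,v}(s)=\max_q\{v(q)-p^s(q)\}$. This function is convex in $s$. For $s\le 1/2$, the number $\mathrm{profit}_{p^s}(v)/(1-s)\in[0,2]$ is a subgradient at $s$. Hence the *smoothed profit*
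$$F_s(p,v):=\frac{U_{p,v}(s)-U_{p,v}(0)}{s}=\frac1s\int_0^s\frac{\mathrm{profit}_{p^t}(v)}{1-t}\,dt \tag{1}$$
is nondecreasing in $s\in(0,1/2]$ and lies between $\mathrm{profit}_p(v)$ and $2$. If $\mathcal M$ is closed under discounts, then for all $P$ and all $p\in\mathcal M$,
$$PF_s(p)\le \mathrm{OPT}_P/(1-s)\le\mathrm{OPT}_P+2s. \tag{2}$$

We measure the complexity of a class by the number of bits needed to describe its utilities.

**Definition 3.2.** Fix valuations $v_1,\dots,v_N$. A *level-$j$ code* assigns to each $p\in\mathcal M$ a word from a prefix-free set of binary strings. The word must determine functions $\hat U_1,\dots,\hat U_N$ such that
$$\sup_{s\in[0,1/2]}|\hat U_i(s)-U_{p,v_i}(s)|\le2^{-j}$$
for all but at most $2^{-j}N$ *exceptional* indices $i$. The code may depend on the valuations, and the exceptional indices may depend on $p$.

For $D\ge1$, the class $\mathcal M$ is *$D$-compressible* if, for all $v_1,\dots,v_N$ and all $j\ge0$, it has a level-$j$ code with words of length at most $D2^{j/2}$.

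### 3.2 General theorem

For $N\ge4$, let $K=\lfloor\frac12\log_2N\rfloor$ and $\eta=2^{-K}$. Our algorithm finds $\hat p\in\mathcal M$ that maximizes $P_NF_\eta(p)$ to within $\eta$. It outputs $\hat p^{\,t}$, where $t$ is uniform on $[0,\eta]$.

**Theorem 3.3.** *If $\mathcal M$ is closed under discounts and $D$-compressible, this algorithm has regret*
$$O\!\left(\frac{\log(2+\min\{D,N\})}{\sqrt N}\right).$$

The idea is that a nearly optimal schedule cannot leave many buyers on the verge of a much more profitable purchase, since a discount would then improve it. This limits the variance at each scale. The first lemma, proved in Appendix A, limits the description length.

**Lemma 3.4.** *For all $v_1,\dots,v_N$ and every integer $L\ge1$, the class $\mathcal S_\kappa$ has codes at levels $0,\dots,L$ whose word lengths $\beta_j(p)$ satisfy $\sum_{j\le L}2^{-j}\beta_j(p)=O(L)$ for every $p$.*

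Set $L=\min\{2K,\lceil4\log_2(2D)\rceil\}$ and $\omega_j=\min\{1,2^{(L-j)/8}\}$, so that $\sum_{j\ge0}\omega_j=O(L)$. For $k\in[K]$, define
$$A_k(p,v)=F_{2^{-k}}(p,v)-F_\eta(p,v)\in[0,2],\qquad G(p,v)=\sum_{k=1}^K\omega_k2^kA_k(p,v).$$

**Lemma 3.5.** *For fixed $v_1,\dots,v_N$ and independent uniform signs $\sigma_i$,*
$$\mathbb E_\sigma\sup_{p\in\mathcal M}\Big[\frac1N\sum_i\sigma_iF_\eta(p,v_i)-\frac\eta4P_NG(p)\Big]=O(\eta L).$$

*Proof.* Use the codes of Lemma 3.4 for $j\le L$ and compressibility for $L<j\le2K$. In the second range $D\le2^{j/4}$, so
$$\sum_{j=0}^{2K}\frac{2^{-j}\beta_j(p)}{\omega_j}=O(L). \tag{3}$$

*Approximations.* From the level-$j$ word of $p$, define $\hat F_j(p)\in\mathbb R^N$ by clipping the following number to $[0,2]$ in coordinate $i$:
$$\min_{k\in[K]}2^k\big(\hat U_i(2^{-k})-\hat U_i(0)+2^{1-j}\big).$$
If $i$ is not exceptional, the $k$th term lies between $F_{2^{-k}}(p,v_i)$ and $F_{2^{-k}}(p,v_i)+2^{k+2-j}$. Therefore
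$$0\le\hat F_j(p)_i-F_\eta(p,v_i)\le e_j(p,v_i),\qquad e_j:=\min_{k\in[K]}\big(A_k+2^{k+2-j}\big). \tag{4}$$
If $i$ is exceptional, the error is at most $2$.

*Total squared error.* We claim that for every $p$ and $v$,
$$\sum_{j\ge0}\omega_j2^je_j^2\le2^9+2^7G. \tag{5}$$
Let $k(j)$ be the least $k$ with $A_k\le2^{k+2-j}$. It exists because $A_K=0$, and it satisfies $2^je_j^2\le2^{2k(j)+6-j}$. The indices with $k(j)=1$ thus contribute at most $2^9$.

If $k(j)=k>1$, then $2\ge A_{k-1}>2^{k+1-j}$. So $j>k$ and $\omega_j\le\omega_{k-1}$, and the sum of $2^{-j}$ over all such $j$ is at most $2^{-k}A_{k-1}$. These indices contribute at most $2^7\omega_{k-1}2^{k-1}A_{k-1}$. Summing over $k$ proves (5).

*Chaining.* Let $\Delta_j=\hat F_j-\hat F_{j-1}$, with $\hat F_{-1}=0$ and $\beta_{-1}=0$. By (4), the mean squared error of $\hat F_j$ is at most $P_Ne_j^2+4\cdot2^{-j}$. Together with (5), this gives
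$$\frac1N\sum_{j=0}^{2K}\omega_j2^j\|\Delta_j\|_2^2\le4+6\sum_{j=0}^{2K}\omega_j2^j\big(P_Ne_j^2+4\cdot2^{-j}\big)\le768\,P_NG+O(L). \tag{6}$$

Put $\lambda_j=\eta\,\omega_j2^j/1536$, which increases with $j$. The vector $\Delta_j(p)$ is determined by the words at levels $j-1$ and $j$. Also, $\mathbb E\exp(\lambda\langle\sigma,x\rangle-\lambda^2\|x\|_2^2/2)\le1$ for every $x$. The inequalities of Kraft and Jensen therefore give
$$\mathbb E_\sigma\sup_p\Big[\langle\sigma,\Delta_j(p)\rangle-\frac{\lambda_j}2\|\Delta_j(p)\|_2^2-\frac{\beta_{j-1}(p)+\beta_j(p)}{\lambda_j}\Big]\le0.$$

Sum over $j\le2K$ and divide by $N$. By (6), the quadratic terms total at most $\frac\eta4P_NG(p)+O(\eta L)$. By (3), the length terms total $O(L/(\eta N))=O(\eta L)$. Finally, $\sum_j\Delta_j=\hat F_{2K}$. Taking $k=K$ in (4) shows that its mean absolute error is at most $4\eta+2\eta^2$. ∎

*Proof of Theorem 3.3.* Let $\mathrm{gap}_P(p)=\mathrm{OPT}_P-PF_\eta(p)$. By (2), $\mathrm{gap}_P\ge-2\eta$ and $PA_k\le\mathrm{gap}_P+2^{1-k}$. Hence, for every $P$,
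$$\tfrac\eta4PG(p)\le\tfrac12\mathrm{gap}_P(p)^++O(\eta L)\le\tfrac12\mathrm{gap}_P(p)+O(\eta L). \tag{7}$$

Introduce an independent sample with empirical distribution $P_N'$. Exchanging the $i$th elements of the two samples leaves $P_N+P_N'$ unchanged. The usual symmetrization argument and Lemma 3.5 thus yield
$$\mathbb E\sup_p\Big[(P_N-\mathcal D)F_\eta(p)-\tfrac\eta4(P_N+\mathcal D)G(p)\Big]=O(\eta L). \tag{8}$$

Since $F_\eta\ge\mathrm{profit}$, we have $\mathrm{gap}_{P_N}(\hat p)\le\eta$. Moreover, $\mathbb E\,\mathrm{OPT}_{P_N}\ge\mathrm{OPT}_{\mathcal D}$. Applying (8), and then (7) to both $P_N$ and $\mathcal D$,
$$\mathbb E\,\mathrm{gap}_{\mathcal D}(\hat p)\le\eta+\mathbb E\,(P_N-\mathcal D)F_\eta(\hat p)\le\tfrac12\mathbb E\,\mathrm{gap}_{\mathcal D}(\hat p)+O(\eta L).$$
So $\mathbb E\,\mathrm{gap}_{\mathcal D}(\hat p)=O(\eta L)$. By (1), the output earns at least $\mathcal DF_\eta(\hat p)-2\eta$ in expectation over $t$. ∎

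### 3.3 Compressible mechanism classes

**Lemma 3.6.** *The class $\mathcal S_\kappa$ is $O(\kappa)$-compressible. The class $\mathcal T_{\ell,\kappa}$ is both $O(\log2\kappa)$-compressible and $O(\ell^2)$-compressible.*

The proof is in Appendix A. Solving for $N$ in Theorem 3.3 gives our upper bounds.

**Corollary 3.7.** *For every cost function, $N_{\mathcal S_\kappa}(\epsilon)=O(\Lambda(\kappa)^2/\epsilon^2)$. If $c$ is affine, or if $c$ is concave and $\ell=\kappa$, then*
$$N_{\mathcal T_{\ell,\kappa}}(\epsilon)=O\big(\Lambda(\min\{\ell,\log_2\kappa\})^2/\epsilon^2\big).$$

## 4 Lower bounds

### 4.1 General structure

Both lower bounds start from a distribution under which many schedules are exactly optimal. We perturb it slightly, so that the seller must detect the perturbation to choose well among them. The following lemma, proved in Appendix B, quantifies her loss. Here $[v]$ is the point mass at $v$, and $[0]$ is the point mass at the zero valuation.

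**Lemma 4.1.** *Let values lie in $[0,H]$. Let $\mathcal D_0$ be a distribution such that $\mathcal D_0-\sum_{i=1}^d\mu_i([v_i]+[0])$ is a nonnegative measure, where all $\mu_i>0$. Let $\mathcal M^*\neq\emptyset$ be the set of schedules in $\mathcal M$ that are optimal for $\mathcal D_0$. For every $N\ge\max_i1/\mu_i$, there are independent mean-zero random variables $\theta_i$ with $\mathbb E\,\theta_i^+\ge1/(14\sqrt{N\mu_i})$ such that*
$$R_N(\mathcal M)\ge\frac13\,\mathbb E\sup_{p\in\mathcal M^*}\sum_{i=1}^d\mu_i\theta_i\,\mathrm{profit}_p(v_i)-\frac{2Hd}N.$$

### 4.2 Zero cost

**Theorem 4.2.** *Let $c=0$ and let $\epsilon$ be smaller than an absolute constant. Then*
$$N_{\mathcal T_{\ell,\kappa}}(\epsilon)=\Theta\big(\Lambda(\min\{\ell,\log_2\kappa\})^2/\epsilon^2\big),\qquad N_{\mathcal S_\kappa}(\epsilon)=\Theta\big(\Lambda(\kappa)^2/\epsilon^2\big).$$

Only the lower bounds remain to be proved. We use values in $[0,4]$, which changes the regret by a factor of $4$.

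**The tree.** Take a complete $16$-ary tree of depth $J$, and let $\delta_j=8^{-j}$. A node $u$ at depth $j$ has a price interval $[x_u,b_u]$ of length $\delta_j$, with midpoint $a_u$. Its weight is $m_u=\delta_j^2/1000$.

The root has the interval $[1,2]$. Each internal node has eight *left* children, whose intervals subdivide its own in increasing order. It also has eight *right* children with the same eight intervals. The subtree of a node at depth $j$ has total weight at most $\frac43\delta_j^2/1000$.

Order the nodes recursively: first the left subtrees of $u$, then $u$, then its right subtrees. Assign them increasing quantities $q_u$ in this order, followed by one larger quantity $q_\top$. This uses $n\le2\cdot16^J$ quantities.

**The distribution $\mathcal D_0$.**

- With probability $1/2$, the buyer lists $q_\top$ at value $4$.
- For each node $u$, with probability $m_u$, he draws $X$ with $\Pr[X\ge y]=1/y$ for $y\ge1$. If $X<4$, he lists $q_u$ at value $\min\{X,a_u\}$. Otherwise he is *flexible*: he lists $q_u$ at value $b_u$ and $q_\top$ at value $4$.
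- With the remaining probability, his valuation is zero.

Suppose that $p(q_\top)=4-h$ with $h\ge0$. We say that $p$ *exploits* $u$ if $b_u-h\le p(q_u)\le a_u$. In that case the buyer with value $a_u$ purchases $q_u$, while the flexible buyer upgrades to $q_\top$. The tree is designed so that exploiting nodes never pays for the reduction $h$.

**Lemma 4.3.** *The nodes exploited by a schedule have total weight at most $h/2$.*

*Proof.* Call a node $u$ at depth $j$ *near* if $|p(q_{u'})-x_u|\le\delta_j$ for some $u'$ in its subtree. The parent of a near node is near.

If $p$ has oscillation $o_u$ on the subtree of $u$, then $u$ has at most $o_u/\delta_{j+1}+3$ near children on each side. Since $p$ is nondecreasing, the oscillations at any one depth sum to at most $4$. The number $n_j$ of near nodes at depth $j$ therefore satisfies $n_{j+1}\le6n_j+8\cdot8^{j+1}$. By induction, $n_j\le32\cdot8^j$.

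If $h=0$, no node is exploited. If $h>1$, the total weight is below $h/2$. Otherwise choose $k$ with $\delta_{k+1}<h\le\delta_k$. An exploited node at depth $j$ has $\delta_j\le2h$, so $j\ge k$. Its ancestor at depth $k$, which may be the node itself, is near. The exploited weight is thus at most
$$32\cdot8^k\cdot\frac{4\delta_k^2}{3000}=\frac{128\,\delta_k}{3000}<\frac h2.\qquad∎$$

Call $p$ *good* if $p(q_\top)=4$ and $p(q_u)\in[1,a_u]\cup[b_u,4]$ for all $u$.

**Lemma 4.4.** *Every good schedule is optimal for $\mathcal D_0$ among all schedules.*

*Proof.* Condition on the buyer belonging to node $u$, and let $y=p(q_u)$.

- If $y>a_u$, only the flexible buyer can pay anything. The expected payment is at most $\frac14\cdot4=1$, with equality for good $p$.
- If $y\le a_u$ and $u$ is not exploited (which includes the case $p(q_\top)>4$), the flexible buyer takes $q_u$. The expected payment is $\min\{y,1\}$, which is $1$ for good $p$.
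- If $u$ is exploited, the expected payment is at most $2$.

So a good schedule earns $2+\sum_um_u$. A schedule with $p(q_\top)>4$ earns less. A schedule with $p(q_\top)=4-h$ loses $h/2$ on the first kind of buyer and, by Lemma 4.3, gains at most $h/2$ on the others. ∎

*Proof of Theorem 4.2.* Let $v_u$ list $q_u$ at value $a_u$. It has probability $m_u(1/a_u-1/4)\ge m_u/4$, so Lemma 4.1 applies with $\mu_u=m_u/4$.

Given $\theta$, we construct prices recursively. The root is *active*. At an active node $u$:

- If $\theta_u>0$, give price $x_u$ to $u$ and to all nodes in its left subtrees, and activate its right children.
- Otherwise, give price $b_u$ to $u$ and to all nodes in its right subtrees, and activate its left children.

By induction from the leaves, the prices in the subtree of an active node $u$ are nondecreasing and lie in $[x_u,b_u]$. Every node $u$ receives a price in $[1,x_u]\cup[b_u,2]$. Now let $\zeta=\delta_J/(2n)$, add $i\zeta$ to the price of the $i$th node, and price $q_\top$ at $4$. The resulting prices are good, and their successive increments lie in $[\zeta,4]$.

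For $\mathcal S_\kappa$, use the quantities $1,\dots,n$ and charge $4$ beyond them. This is possible if $n\le\kappa$.

For $\mathcal T_{\ell,\kappa}$, use the quantities $B,B^2,\dots,B^n$, where $B=1+4/\zeta$. Interpolate linearly through these prices and the origin, and extend the last piece. Successive gaps between quantities grow by a factor of at least $4/\zeta$, so the slopes are nonincreasing. The schedule is therefore a minimum of $n$ tariffs. Since $\log_2B\le7J+5$, both $n\le\ell$ and $B^n\le\kappa$ hold whenever $10\cdot64^J\le\min\{\ell,\log_2\kappa\}$.

Call the resulting schedule $p_\theta$. Whether $u$ is active, and its price if it is not, depend only on the variables of its proper ancestors. Inactive nodes therefore contribute zero in expectation. An active node has $\theta_u\,\mathrm{profit}_{p_\theta}(v_u)\ge\theta_u^+$. Exactly $8^j$ nodes are active at depth $j$, so
$$\mathbb E\sum_u\mu_u\theta_u\,\mathrm{profit}_{p_\theta}(v_u)\ge\sum_{j=0}^J8^j\,\frac{\sqrt{\delta_j^2/4000}}{14\sqrt N}=\Omega\Big(\frac{J+1}{\sqrt N}\Big).$$
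By Lemmas 4.1 and 4.4, $R_N=\Omega((J+1)/\sqrt N)$ once $N$ exceeds a sufficiently large constant times $256^J$.

Let $x=\kappa$ for $\mathcal S_\kappa$ and $x=\min\{\ell,\log_2\kappa\}$ for $\mathcal T_{\ell,\kappa}$. If $x\ge10$, take the largest $J$ such that $10\cdot64^J\le x$ and $16^J\epsilon$ is below a sufficiently small constant. Then $J+1=\Omega(\Lambda(x))$, and $R_N>\epsilon$ for some $N=\Omega((J+1)^2/\epsilon^2)$.

If $x<10$, we need only $\Omega(1/\epsilon^2)$. Let the buyer list one unit at value $1$ or $2$, each with probability $1/4$, and have the zero valuation otherwise. The flat fees $1$ and $2$ are both optimal. Applying Lemma 4.1 to the buyer with value $1$ gives $R_N=\Omega(1/\sqrt N)$. ∎

### 4.3 Non-concave costs

If the cost is not concave, a discounted menu need not be a menu. We show that no other technique can replace the discount.

**Theorem 4.5.** *Let $C:[0,1]\to[0,1/4]$ be continuous, nondecreasing, and not concave, and let $c(q)=C(q/\kappa)$ for $q\ge1$. For all sufficiently large $\kappa$, all sufficiently small $\epsilon$, and all $2\le\ell\le\kappa$,*
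$$N_{\mathcal T_{\ell,\kappa}}(\epsilon)=\Theta\big(\ell\log(2\kappa/\ell)/\epsilon^2\big).$$
*The thresholds and the implied constants depend only on $C$.*

An example is $C(x)=\frac12(x-\frac12)^+$: production is free up to a capacity and has constant marginal cost beyond it.

We need two lemmas. The first is proved in Appendix B.

**Lemma 4.6.** *For every cost function, the profit functions of $\mathcal T_{\ell,\kappa}$ have pseudo-dimension $O(\ell\log(2\kappa/\ell))$.*

**Lemma 4.7.** *Let $1\le k\le z/2$ and $d=k\lfloor\log_2(z/k)\rfloor$. A set of size $z$ has subsets $S_1,\dots,S_d$ such that, for every $I\subseteq[d]$, some $k$-element subset meets $S_i$ exactly when $i\in I$.*

*Proof.* Let $b=\lfloor\log_2(z/k)\rfloor$. Take $k$ disjoint blocks of size $2^b$, and label each block by $\{0,1\}^b$. For each block and coordinate, form the set of elements of that block with a $1$ in that coordinate. Every pattern is realized by choosing one element per block. ∎

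*Proof of Theorem 4.5.* For a $[0,1]$-valued class of pseudo-dimension $d$, the expected largest deviation of an empirical mean from its expectation is $O(\sqrt{d/N})$ [see Balcan et al. 2017, Section 3]. So Lemma 4.6 gives the upper bound. We turn to the lower bound.

*Step 1: a tariff whose margin has an interior peak.* We find $r\ge0$ and $x_0<x_2<x_3$ such that $rx_3\le1/2$ and the function $\Pi(x)=\frac13+rx-C(x)$ satisfies
$$\Pi(x_2)>\max\{\Pi(x_0),\Pi(x_3)\}.$$

Choose an interval $[x_0,x']$ on which $C$ falls strictly below its chord somewhere, and let $r_0$ be the slope of the chord. Let $x_2$ be the largest minimizer of $C(x)-r_0x$ on this interval; it is an interior point. Put $x_3=\min\{x',3x_2/2\}$. If $r_0x_2\le1/3$, take $r=r_0$. Otherwise take $r=1/(3x_2)<r_0$ and replace $x_0$ by $0$. This preserves $\Pi(x_2)>\Pi(x_3)$ and gives $\Pi(x_2)-\Pi(0)\ge\frac13-\frac14$.

By continuity, there are $\gamma>0$ and an interval $X\subset(x_0,x_2)$ of positive length on which $\Pi(x_3)+2\gamma\le\Pi\le\Pi(x_2)-2\gamma$. Define
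$$Z=\{q:q/\kappa\in X\},\qquad q_1=\max Z,\qquad q_2=\lfloor\kappa x_2\rfloor,\qquad q_3=\lfloor\kappa x_3\rfloor .$$
Let $\tau(q)=\frac13+rq/\kappa$, and set
$$w(q)=\tau(q)-\zeta(q_1-q)^2\ \ \text{on } Z,\qquad w(q_2)=\tau(q_2),\qquad w(q_3)=\tau(q_3).$$
Write $\pi(q)=w(q)-c(q)$, $\pi_2=\pi(q_2)$, and $\pi_3=\pi(q_3)>0$. Take $\kappa$ large, and then take $\zeta>0$ small, with $\zeta\le\gamma$ and $\zeta\kappa^2<1/12$. Then $|Z|=\Omega(\kappa)$, $q_1<q_2<q_3$, and
$$\pi_3+\gamma\le\pi(q)\le\pi_2-\gamma\qquad\text{for all } q\in Z. \tag{9}$$

*Step 2: a family of menus.* For $y\in Z$, the function
$$\tau_y(q)=\tau(q)-\zeta(q_1-q)^2+\zeta(q-y)^2$$
is affine in $q$, with nonnegative slope and a fee above $1/4$. For $T\subseteq Z\setminus\{q_1\}$ with $|T|<\ell$, the menu $p_T=\min_{y\in T\cup\{q_1\}}\tau_y$ thus belongs to $\mathcal T_{\ell,\kappa}$. It equals $w$ on $T\cup\{q_1,q_2,q_3\}$ and is at least $w+\zeta$ on the rest of $Z$.

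Apply Lemma 4.7 to $Z\setminus\{q_1\}$ with $k=\min\{\ell-1,\lfloor(|Z|-1)/2\rfloor\}$. This gives sets $S_1,\dots,S_d$ with $d=\Omega(\ell\log(2\kappa/\ell))$.

*Step 3: the distribution.* Let $\mu=\gamma^2/(6d)$. On $[\pi_3,\pi_2-\gamma]$, define the increasing function
$$W(y)=\frac{y-\pi_3}{\pi_2-y}\le\frac1\gamma.$$
For each $i\in[d]$, the distribution $\mathcal D_0$ contains the following buyers.

- With mass $\mu$, the buyer $v_i$ lists $S_i\cup\{q_3\}$ at values $w$.
- With mass $\mu\,dW(y)$, the buyer $v_{i,y}$ lists $\{q\in S_i:\pi(q)\ge y\}$ at values $w+\zeta/2$, and lists $q_2$ at value $w(q_2)$.
- With mass $\mu$, the valuation is zero.

These have total mass at most $3d\mu/\gamma=\gamma/2$. The remaining mass, at least $1/2$, goes to a *guard* who lists $Z\cup\{q_2,q_3\}$ at values $w$.

*Step 4: every $p_T$ is optimal.* Under $p_T$, the guard buys $q_2$ and yields profit $\pi_2$. Consider any other menu $p$. If the guard does not buy $q_2$, then by (9) he yields at most $\pi_2-\gamma$. The expected loss is at least $\gamma/2$, which is at least the total profit available from the other buyers.

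So suppose that he buys $q_2$, with utility $t\ge0$. Then $p\ge w-t$ on his list. The tariff that is cheapest at $q_2$ equals $\tau-t$ there, and is at least $\tau-t$ at both $q_1$ and $q_3$. Being affine, it equals $\tau-t$ everywhere. Hence $p(q_3)=w(q_3)-t$.

Let $T'=\{q\in Z:p(q)=w(q)-t\}$ and fix $i$. We compare with a baseline in which $v_i$ yields $\pi_3-t$ and every $v_{i,y}$ yields $\pi_2-t$. No $v_{i,y}$ exceeds the baseline, because his utility is at least $t$ and $\pi(q)+\zeta/2\le\pi_2$ on $Z$.

If $S_i\cap T'=\emptyset$, then $v_i$ yields exactly $\pi_3-t$. Otherwise let $y^*$ be the maximum of $\pi$ on $S_i\cap T'$. Then $v_i$ yields $y^*-t$, and so does every $v_{i,y}$ with $y\le y^*$. The net gain over the baseline is at most
$$\mu\big[(y^*-\pi_3)-W(y^*)(\pi_2-y^*)\big]=0.$$

For $p_T$ we have $t=0$, and every $v_{i,y}$ whose list misses $T$ buys $q_2$. So $p_T$ attains the baseline with $t=0$, and is optimal.

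*Step 5: perturbation.* Apply Lemma 4.1 to $v_1,\dots,v_d$. Given $\theta$, choose $T$ that meets $S_i$ exactly when $\theta_i>0$. By (9),
$$\theta_i\,\mathrm{profit}_{p_T}(v_i)\ge\pi_3\theta_i+\gamma\theta_i^+.$$
Hence, for $N\ge1/\mu$,
$$R_N\ge\frac{\gamma d\sqrt\mu}{42\sqrt N}-\frac{2d}N=\frac{\gamma^2}{42\sqrt6}\sqrt{\frac dN}-\frac{2d}N.$$
For sufficiently small $\epsilon$, this exceeds $\epsilon$ at some $N=\Omega(d/\epsilon^2)$. ∎

## 5 Comparison of our results to prior research

Balcan et al. [2017] prove a uniform guarantee of order $\sqrt{\ell\log(\kappa\ell)/N}$ for one buyer. Lemma 4.6 sharpens the logarithm to $\log(2\kappa/\ell)$. No uniform guarantee can do better, even with zero cost.

**Proposition 5.1.** *Let $c=0$, $\kappa\ge2$, and $N\ge\ell\log_2(2\kappa/\ell)$. There is a distribution $\mathcal D$ with*
$$\mathbb E\sup_{p\in\mathcal T_{\ell,\kappa}}(P_N-\mathcal D)\,\mathrm{profit}_p=\Omega\Big(\sqrt{\ell\log(2\kappa/\ell)/N}\Big).$$

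*Proof.* Apply Lemma 4.7 to $[\kappa]$ with $k=\min\{\ell,\lfloor\kappa/2\rfloor\}$, so that $d=\Theta(\ell\log(2\kappa/\ell))$. Let $v_i$ list $S_i$ at the strictly concave values $w(q)=(1+\sqrt{q/\kappa})/2$. Under the menu of tangents to $w$ at the points of a set $T$, this buyer pays at least $1/2$ if $S_i\cap T\ne\emptyset$, and nothing otherwise.

Give each $v_i$ probability $1/(2d)$, and give the rest to the zero valuation. Choose $T$ to meet exactly the sets whose buyers are overrepresented in the sample. The deviation is at least $\frac12\sum_i(P_N(\{v_i\})-\frac1{2d})^+$. Each term has expectation $\Omega(1/\sqrt{dN})$, by the standard estimate for the mean absolute deviation of a binomial variable. ∎

Thus the improvement in Corollary 3.7 requires leaving uniform convergence behind. Under non-concave costs, Theorem 4.5 shows that doing so does not help. The bound of Balcan et al. is then optimal for all algorithms, up to a constant factor, whenever $2\le\ell\le\kappa^{0.99}$.

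Balcan et al. also study nested mechanism classes, where the smaller classes have stronger uniform guarantees. The difficulty of learning need not follow this order. Under the costs of Theorem 4.5, the class $\mathcal T_{\kappa,\kappa}$ needs $\Theta(\kappa/\epsilon^2)$ samples, while its superclass $\mathcal S_\kappa$ needs $O(\log^2(1/\epsilon)/\epsilon^2)$. A seller who may post any schedule can therefore nearly match the best menu with far fewer samples than a seller who must post a menu.

## 6 Conclusion

We determined the sample complexity of menus of two-part tariffs up to constant factors under zero cost and under continuous non-concave costs. We did the same for non-linear pricing of one item under zero cost. The gap between the two regimes for menus comes from whether the class allows the seller to discount her margins.

Our results do not settle short menus under concave costs that are not affine, or a single tariff under non-concave costs. The upper bounds concern one buyer, are scaled by the largest value rather than the largest profit, and do not address running time. It would be interesting to find the tight bounds for several buyers whose purchases interact through the cost function.

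## Appendix A: Proofs from Section 3

The formula defining $U_{p,v}$ makes sense for any price function, and it is $1$-Lipschitz in $p$ in the supremum norm. Let $\bar p=\min\{p,3\}$. For $s\le1/2$, a price of at least $3$ remains above $1$ after discounting. Hence $U_{\bar p,v}(s)=U_{p,v}(s)$.

**Proof of Lemma 3.4.** We first reduce the number of quantities. Let $\delta=2^{-L-1}$, $\alpha=\delta^3/3$, and $\bar v=\frac1N\sum_iv_i$. Divide $\{0,\dots,\kappa\}$ into the $O(8^L)$ intervals on which $\lfloor\bar v/\alpha\rfloor$ is constant. Let $\tilde p$ equal $\bar p(\min I)$ on each interval $I$.

Call $I$ *steep* if $\bar p$ has oscillation above $\delta$ on it. There are at most $3/\delta$ steep intervals. Call $i$ exceptional if $v_i$ has oscillation above $\delta$ on some steep interval. The $v_i$ are nondecreasing, so their average oscillation on $I$ equals that of $\bar v$, which is at most $\alpha$. The fraction of exceptional indices is therefore at most $(3/\delta)(\alpha/\delta)=\delta$.

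For every other $i$,
$$U_{p,v_i}\le U_{\tilde p,v_i}\le U_{p,v_i}+\delta .$$
The first inequality holds because $\tilde p\le\bar p$. For the second, prices change by at most $\delta$ on intervals that are not steep. On a steep interval $I$, the buyer loses at most $\delta$ by moving to $\min I$, where the two prices agree.

It remains to encode $\tilde p$. After padding, it is a nondecreasing sequence in $[0,3]$ whose length $n=O(8^L)$ is a power of two. For accuracy $\rho=2^{-j-1}$, repeatedly bisect every dyadic block on which the oscillation exceeds $\rho$. Let $t_j$ be the number of bisections.

The resulting tree takes $2t_j+1$ bits. On each leaf, round the minimum up to a multiple of $\rho$; this is within $\rho$ of every entry of the leaf. The rounded values are nondecreasing, so their increments take at most $t_j+1+3/\rho$ bits in unary. This is a level-$j$ code for $j\le L$, since $\rho+\delta\le2^{-j}$. Its length is $O(t_j+2^j)$.

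A dyadic block with oscillation $o$ contributes at most $4o$ to $\sum_j2^{-j}t_j$. The oscillations at each of the $\log_2n$ depths sum to at most $3$. Hence $\sum_j2^{-j}t_j\le12\log_2n=O(L)$. ∎

**Proof of Lemma 3.6.** Rounding each value of $\bar p$ to a multiple of $2^{-j}$ takes $O(\kappa(j+1))$ bits. This proves the first claim.

For a menu, the formula for $\bar p$ extends to a concave nondecreasing function from $(0,\infty)$ to $[0,3]$. So $y\mapsto\bar p(2^ky)$ is concave and $3$-Lipschitz on $[1,2]$. By Bronshtein [1976], the concave $3$-Lipschitz functions from $[1,2]$ to $[0,3]$ have a $\rho$-cover in the supremum norm of size $\exp(O(\rho^{-1/2}))$. Encoding the $O(\log2\kappa)$ dyadic ranges separately proves the second claim.

For the third, let $\delta=2^{-j-2}$ and let $\Gamma$ be the set of multiples of $\delta$ in $[0,1/2]$. Define
$$V_i(s;f,r)=\Big(\max_{q\ge1}\{v_i(q)-(1-s)(f+rq)-sc(q)\}\Big)^+\in[0,1],$$
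so that $U_{p,v_i}(s)=\max_kV_i(s;f_k,r_k)$. Cap each fee at $3$ and round it to a multiple of $\delta$. This changes $V_i$ by at most $\delta$.

For each rounded fee $f$, group the unit prices $r$ by the value of
$$\Big\lfloor\frac{\ell}{\delta^2}\cdot\frac1N\sum_{i=1}^N\sum_{s\in\Gamma}V_i(s;f,r)\Big\rfloor,$$
and fix a representative of each of the $O(\ell/\delta^3)$ groups. Every summand is nonincreasing in $r$. So when $r$ is replaced by its representative, the absolute changes of the summands total at most $N\delta^2/\ell$. At most $N\delta/\ell$ indices $i$ see a change above $\delta$.

Encode the rounded fee and the group of each of the $\ell$ tariffs. Outside at most $\delta N$ indices, this determines $U_{p,v_i}$ on $\Gamma$ to within $2\delta$. Since $U_{p,v_i}$ is $2$-Lipschitz, it is determined on $[0,1/2]$ to within $4\delta=2^{-j}$. The length is $O(\ell\log(\ell/\delta))=O(\ell^22^{j/2})$. ∎

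## Appendix B: Proofs from Section 4

**Proof of Lemma 4.1.** For $\theta\in[-1,1]^d$, let
$$\mathcal D_\theta=\mathcal D_0+\sum_i\mu_i\theta_i([v_i]-[0]),\qquad\Phi(\theta)=\mathrm{OPT}_{\mathcal D_\theta}.$$
The function $\Phi$ is a supremum of affine functions, so it is convex.

Let $k_i=\lceil4N\mu_i\rceil\le5N\mu_i$. Fill urn $i$ with $3k_i$ independent uniform signs, and let $\theta_i$ be their average. A sum of $n$ such signs has expected absolute value at least $\sqrt{n/3}$. Hence $\mathbb E\,\theta_i^+\ge1/(6\sqrt{k_i})\ge1/(14\sqrt{N\mu_i})$.

A sample from $\mathcal D_\theta$ can be generated as follows. With probability $2\mu_i$, inspect a uniformly random position of urn $i$, and return $v_i$ or the zero valuation according to its sign. Otherwise sample from a fixed distribution that does not depend on $\theta$.

Say that urn $i$ *overflows* if it is inspected more than $k_i$ times in $N$ samples. By a Chernoff bound, this has probability at most $e^{-2N\mu_i/3}\le2/(N\mu_i)$. Without looking at the signs, designate $k_i$ positions in each urn. Include all inspected positions if the urn does not overflow. Reveal to the algorithm all sampling choices, the designated signs, and all signs in overflowing urns. This information determines its samples.

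Let $\hat\theta_i$ be the sum of the designated signs divided by $3k_i$. The conditional mean of $\theta_i$ equals $\hat\theta_i$ unless urn $i$ overflows, and it is always within $1$ of $\hat\theta_i$. The expected profit of a schedule is affine in $\theta$, with coefficients at most $H\mu_i$. So the algorithm earns at most $\mathbb E\,\Phi(\hat\theta)+2Hd/N$ in expectation.

Now divide each urn into $k_i$ fixed triples, and let $\mathcal F$ record the majority of every triple. The conditional mean of the sum of a triple is $3/2$ times its majority. Thus $\hat\theta$ has the same distribution as $\frac23\mathbb E[\theta\mid\mathcal F]$. By convexity,
$$\mathbb E\,\Phi(\hat\theta)\le\tfrac23\mathbb E\,\Phi(\theta)+\tfrac13\Phi(0).$$
The regret averaged over $\theta$ is therefore at least $\frac13(\mathbb E\,\Phi(\theta)-\Phi(0))-2Hd/N$. Restricting the supremum in $\Phi(\theta)$ to $\mathcal M^*$ completes the proof. ∎

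**Proof of Lemma 4.6.** Fix $N\ge2\ell$ valuations and a profit threshold for each. We count the patterns of threshold comparisons that menus can produce.

Every menu is affine on each part of some partition of $[\kappa]$ into $\ell$ intervals. There are at most $(e\kappa/\ell)^\ell$ such partitions. Fix one, with interval sizes $n_1,\dots,n_\ell$.

Summarize a vector of purchases $(q_1,\dots,q_N)$ by recording, for each interval $k$, the number $N_k$ of purchases in it and their total quantity. Given $N_k$, there are at most $(N_k+1)n_k$ possible totals. By the AM–GM inequality, the number of summaries is at most
$$\binom{N+\ell}{\ell}\Big(1+\frac N\ell\Big)^\ell\Big(\frac\kappa\ell\Big)^\ell.$$

The summary determines the purchases. To see this, suppose that menus $p$ and $p'$ with this partition induce purchase vectors $q$ and $q'$ with the same summary. Then $q$ and $q'$ have the same total price under $p$, and also under $p'$. Optimality of the buyers' choices under each menu forces $\sum_iv_i(q_i)=\sum_iv_i(q_i')$. So both $q_i$ and $q_i'$ maximize utility under both menus. The tie-breaking order does not depend on prices, so $q=q'$.

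With the purchases fixed, the $N$ profits are affine functions of $2\ell$ parameters. They produce at most $(eN/(2\ell))^{2\ell}$ patterns. If the valuations are shattered, then
$$2^N\le\big(O(N/\ell)\big)^{4\ell}(e\kappa/\ell)^{2\ell},$$
which implies $N=O(\ell\log(2\kappa/\ell))$. ∎
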